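# Switched Systems Stabilization via Terminal-Cost Predictive Control: Two Guarantees and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple feedback law for a linear switched system minimizes a quadratic form of the state at the end of a horizon $T$, holds the first mode for a sampling period $h$, and repeats. We study whether this law, with exact minimization, stabilizes the systems that switching can stabilize. For positive systems of any order with irreducible modes and nonnegative initial states, we prove that the closed-loop growth rate is within $O(T^{-1/2}+h\log(1/h))$ of the optimum, for every terminal weight. For generic stabilizable second-order systems with no stable mode, we prove global exponential stability for every sufficiently long horizon under sufficiently fast sampling. Finally, we give a stabilizable second-order system for which, whatever the weight and the horizon, the closed loop diverges from an open cone of initial states once sampling is fast enough.

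## I. INTRODUCTION

This paper concerns the stabilization of a linear switched system by the choice of its switching signal [1]. An important special case is that of positive systems [2], which arise for example in scheduling treatments against viral mutation [3].

Nagahara, Ikeda and Hoshimoto [4] design the signal by minimizing $x(T)^\top Qx(T)$. They show that any solution of a regularized continuous problem solves this discrete one. They then close the loop by model predictive control (MPC) and observe convergence in two second-order examples with unstable modes. Their theorem concerns the open-loop problem, and it leaves open whether the feedback stabilizes.

The usual stability theorems do not answer this question. They require a terminal cost with a Lyapunov decrease [5], [6], or a stage cost that detects the state [7], [8]. Here there is no stage cost, and a stabilizable system need not have any convex control Lyapunov function [9].

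After taking logarithms, the scheme becomes economic MPC on the space of directions. The guarantee in [10] assumes that a steady state is optimal. When the optimal motion is periodic, Müller and Grüne [11] showed that MPC can remain suboptimal for arbitrarily long horizons, and the remedies in [11], [12] change the controller.

We keep the purely terminal cost and prove three results.

1. If the system maps a cone strictly into itself, MPC approaches the optimal growth rate on that cone, with an explicit error bound (Theorem 1). The order is arbitrary, and nothing is assumed about controllability or the shape of optimal motions.
2. MPC also approaches the optimal worst-case rate for generic second-order systems in which switching outperforms every single mode (Theorem 2). The sampling period must be small, depending on the horizon.
3. Genericity cannot be dropped. For one explicit stabilizable system, no weight and no horizon gives global stability under fast sampling (Theorem 3).

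The main step for Theorem 1 is to repeat or delete a few evenly spaced entries of an optimal switching sequence. Reparametrizing time is an idea from the large-time theory of Hamilton–Jacobi equations [13], [14]. That theory assumes a strictly convex Hamiltonian, whereas ours is piecewise linear. In place of strict convexity we use the analytic dependence of positive matrix products on their factors, an idea of Ruelle [15].

### Notation

We write $|x|$ for the Euclidean norm and $|x|_Q\triangleq(x^\top Qx)^{1/2}$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the system and on $Q$, but not on $h$, the horizon or the state. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. MATHEMATICAL FORMULATION

Consider the system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in\{1,\dots,N\}.\tag{1}$$
Fix a positive definite $Q$, a sampling period $0<h\le 1/2$ and a horizon $T=Kh$. Put $M_i\triangleq e^{hA_i}$.

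**Problem 1.** Given $x$, find modes $i_0,\dots,i_{K-1}$ that attain
$$W_K(x)\triangleq\min|M_{i_{K-1}}\cdots M_{i_0}x|_Q .$$

An *MPC trajectory* satisfies $x[k+1]=M_{i_0}x[k]$, where $i_0$ is the first mode of a solution at $x[k]$. All our results hold for every way of breaking ties. This is the controller of [4, Sec. V], with exact discretization and exact minimization in place of the numerical approximations. The principle of optimality gives
$$W_{K-1}(x[k+1])=W_K(x[k]).\tag{2}$$

A *relaxed control* is a measurable $u$ with $u_i\ge0$ and $\sum_iu_i=1$. Let $\Phi_u(t)$ be the transition matrix of $\dot x=\sum_iu_iA_ix$.

**Problem 2.** Given $x$, find a relaxed control that attains
$$V_T(x)\triangleq\min_u|\Phi_u(T)x|_Q .$$

We use two standard facts.

- **(F1)** The relaxed controls on $[0,T]$ form a weak-$*$ compact set, on which $u\mapsto\Phi_u(\cdot)$ is continuous in the uniform norm.
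- **(F2)** For every relaxed $u$, some product of $K$ matrices $M_i$ lies within $C_Th$ of $\Phi_u(T)$, where $C_T$ is bounded for bounded $T$. This follows from sum-up rounding [16].

In particular, $W_K\to V_T$ uniformly on the unit sphere as $h=T/K\to0$.

Let $\mathcal C$ be a closed cone invariant under (1), possibly $\mathbb R^n$. The *optimal rate* on $\mathcal C$ is
$$\gamma^*\triangleq\lim_{T\to\infty}\frac1T\log\max_{x\in\mathcal C,\ |x|_Q=1}V_T(x).$$
The limit exists by submultiplicativity and does not depend on $Q$. By compactness of the unit sphere and (F2), $\gamma^*<0$ exactly when switching can drive every state in $\mathcal C$ asymptotically to the origin. We then call the system *stabilizable* on $\mathcal C$.

Adding the same multiple of $I$ to every mode shifts all rates equally and does not change the decisions of the controller.

## III. STABILIZATION OF POSITIVE SYSTEMS

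### A. Invariant cones

**Assumption 1.** There is a closed, convex, pointed cone $\mathcal C$ with nonempty interior such that $\Phi_u(t)(\mathcal C\setminus\{0\})\subset\operatorname{int}\mathcal C$ for every relaxed $u$ and every $t>0$.

This holds for the nonnegative orthant when every $A_i$ is an irreducible Metzler matrix. Indeed, the set of zero coordinates of a nonzero nonnegative trajectory can only shrink. If it were nonempty at a positive time, it would be constant and nonempty on some interval. By irreducibility, the sum of those coordinates would have a positive derivative there, which is impossible.

Write $x\preceq y$ for $y-x\in\mathcal C$. Fix $b\in\operatorname{int}\mathcal C$ and a linear functional $\ell$ with $\ell(b)=1$ and $\ell(x)\asymp|x|$ on $\mathcal C$. We call a transition matrix of duration between $1$ and $3$ a *block*. The blocks form a compact set, so there is $\alpha\in(0,1)$ such that
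$$\alpha\,\ell(x)b\preceq Bx\preceq\alpha^{-1}\ell(x)b\tag{3}$$
for every block $B$ and every $x\in\mathcal C$.

**Lemma 1.** Under Assumption 1, there is $\gamma_h\le\gamma^*+Ch$ such that, for all $x\in\mathcal C$,
$$V_T(x)\asymp e^{\gamma^*T}|x|,\qquad W_K(x)\asymp e^{\gamma_hKh}|x|.$$

*Proof.* Every transition matrix $\Phi$ satisfies
$$\ell(\Phi x)\asymp\ell(x)\,\ell(\Phi b),\qquad x\in\mathcal C.\tag{4}$$
This is clear for durations below $1$. Otherwise write $\Phi=\Phi'B$ with a block $B$, and apply (3) to $x$ and to $b$.

Hence $m(T)\triangleq\log\min_u\ell(\Phi_u(T)b)$ satisfies $|m(T+T')-m(T)-m(T')|\le C$. Fekete's lemma, applied to $C+m$ and $C-m$, shows that $m$ stays within $C$ of a linear function. Together with (4), this gives the estimate for $V_T$. The same argument for products of the $M_i$ defines $\gamma_h$ and gives the estimate for $W_K$.

To compare the rates, cut a long optimal relaxed control into blocks of $\lceil1/h\rceil$ sampling periods. Replace each block $B$ by the product $\tilde B$ from (F2). By (3), $\tilde Bx\preceq(1+Ch)Bx$ on $\mathcal C$. The final value of $\ell$ therefore grows by a factor of at most $1+Ch$ per block, so $\gamma_h\le\gamma^*+Ch$. ∎

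### B. Stretching and compressing a switching sequence

By (2), the closed-loop rate is controlled by the ratio $W_K/W_{K-1}$. Lemma 1 still allows this ratio to oscillate with $K$. The next lemma limits the oscillation.

**Lemma 2.** Under Assumption 1, let $x\in\mathcal C\setminus\{0\}$ and $f(K)\triangleq\log W_K(x)$. If $Kh\ge1$, $m\ge1$ and $h+m/K\le c$, then
$$f(K+m)+f(K-m)-2f(K)\le C\,mh\,(h+m/K).$$

*Proof.* Put $\rho\triangleq h+m/K$. Take a solution of Problem 1 and mark the $m$ positions $\lfloor qK/m\rfloor$, $0\le q<m$. For $s\in\mathbb C$, let $\Psi(s)$ be the product in which every marked factor $e^{hA_i}$ is replaced by $e^{(1+s)hA_i}$. Then $\Psi(1)$ and $\Psi(-1)$ are admissible products of lengths $K+m$ and $K-m$.

Group the factors as $\Psi(s)=B_J(s)\cdots B_1(s)$, where each $B_j\triangleq B_j(0)$ is a block. If block $j$ contains $m_j$ marks, then $hm_j\le3\rho$. For $\rho|s|\le1$ we have
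$$\|B_j(s)-B_j\|\le Chm_j|s|.$$

We first normalize the unperturbed product. Starting from $\ell_J\triangleq\ell$, define backward
$$\beta_j\triangleq\ell_j(B_jb),\qquad P_j\triangleq B_j/\beta_j,\qquad \ell_{j-1}\triangleq\ell_jP_j .$$
By (3), we have $\ell_j(b)=1$, $\alpha\le\beta_j\le\alpha^{-1}$, and $\alpha^2\ell\le\ell_j\le\alpha^{-2}\ell$ on $\mathcal C$. Thus $R_j\triangleq P_j-\alpha^4b\,\ell_{j-1}$ maps $\mathcal C$ into itself, and $\ell_jR_j=(1-\alpha^4)\ell_{j-1}$. Since $\mathcal C$ spans $\mathbb R^n$,
$$\|R_j\cdots R_{i+1}\|\le C(1-\alpha^4)^{j-i}.\tag{5}$$

Next let $z_0=\zeta_0\triangleq x/\ell_0(x)$, and define
$$z_j\triangleq P_jz_{j-1},\qquad \nu_j\triangleq\frac{\ell_j(B_j(s)\zeta_{j-1})}{\beta_j},\qquad \zeta_j\triangleq\frac{B_j(s)\zeta_{j-1}}{\beta_j\nu_j}.$$
Then $\ell_j(z_j)=\ell_j(\zeta_j)=1$ and $|z_j|\asymp1$. Note that $P_j=R_j$ on $\ker\ell_{j-1}$. As long as $|\zeta_{j-1}-z_{j-1}|\le1$ and $\rho|s|$ is small, we obtain
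$$|\nu_j-1|\le Chm_j|s|,\qquad \zeta_j-z_j=R_j(\zeta_{j-1}-z_{j-1})+O(hm_j|s|).$$
By (5), this gives $|\zeta_j-z_j|\le C\min(\rho,mh)|s|$. By induction, these bounds hold for all $j$ on the disc $|s|\le r\triangleq c_1/\rho$, where $c_1$ is a small constant.

Consequently,
$$F(s)\triangleq\sum_{j=1}^J\log\nu_j+\frac12\log\frac{\zeta_J^\top Q\zeta_J}{z_J^\top Qz_J}$$
is holomorphic on that disc and satisfies $|F(s)|\le Cmh|s|$. For real $s$ it equals $\log|\Psi(s)x|_Q-f(K)$.

Choose the constant $c$ in the statement so that $r\ge2$. By Cauchy's estimate, the $k$th Taylor coefficient of $F$ has modulus at most $Cmh\,r^{1-k}$. The odd terms cancel in $F(1)+F(-1)$, so this sum is at most $Cmh/r$. The lemma follows from $f(K\pm m)\le f(K)+F(\pm1)$. ∎

### C. Rate theorem for positive systems

**Theorem 1.** Suppose Assumption 1 holds, and let $Q$ be any positive definite matrix. Every MPC trajectory with $x[0]\in\mathcal C$ satisfies
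$$|x[k]|\le Ce^{(\gamma^*+\varepsilon)kh}|x[0]|,\qquad \varepsilon\triangleq C\Big(T^{-1/2}+h\log\frac1h\Big).$$
Every switching signal gives $|x(t)|\ge ce^{\gamma^*t}|x(0)|$ on $\mathcal C$. In particular, the system is stabilizable on $\mathcal C$ if and only if MPC stabilizes it exponentially on $\mathcal C$ for all large $T$ and small $h$.

*Proof.* The lower bound is contained in Lemma 1. For the upper bound, we may assume that $T$ is large and $h$ is small, since the other cases follow by enlarging $C$.

Fix $x\in\mathcal C\setminus\{0\}$ and put
$$D_m\triangleq\frac{f(K)-f(K-m)}{mh}.$$
When $m/K$ is small, Lemma 2 at the horizon $K-m$ gives
$$D_m-D_{2m}=\frac{f(K)-2f(K-m)+f(K-2m)}{2mh}\le C\Big(h+\frac mK\Big).$$
Lemma 1 gives $D_m\le\gamma^*+Ch+C/(mh)$. Summing over powers of two up to a power of two $m$, we obtain
$$D_1\le\gamma^*+C\Big(h+\frac1{mh}+h\log_2m+\frac mK\Big).$$
Choose $m$ with $\tau/2<mh\le\tau$, where $\tau\triangleq\min(\sqrt T,1/h)$. Then $D_1\le\gamma^*+\varepsilon$, that is,
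$$W_K(x)\le e^{(\gamma^*+\varepsilon)h}\,W_{K-1}(x),\qquad x\in\mathcal C.\tag{6}$$
By (2), $W_K(x[k+1])\le e^{(\gamma^*+\varepsilon)h}W_K(x[k])$. Iterating this and using $W_K(x)\asymp e^{\gamma_hT}|x|$ proves the theorem. ∎

The same estimate gives a Perron–Frobenius type limit. Extremal functions of this kind are studied in [17], [18]. The point here is that the finite-horizon values converge to one without averaging.

**Corollary 1.** Under Assumption 1, $e^{-\gamma^*T}V_T$ converges as $T\to\infty$, uniformly on bounded subsets of $\mathcal C$.

*Proof.* Put $w_T\triangleq\log V_T-\gamma^*T$. By Lemma 1 and (4), these functions are uniformly bounded and uniformly Lipschitz on $\{x\in\mathcal C:\ell(x)=1\}$. They satisfy $w_{T+s}=S_sw_T$, where
$$S_sw(x)\triangleq\min_uw(\Phi_u(s)x)-\gamma^*s .$$
This semigroup is monotone and nonexpansive in the uniform norm.

Summing (6) and letting $h\to0$ gives $w_{T+s}\le w_T+Cs/\sqrt T$. Hence a subsequential limit $w=\lim_jw_{T_j}$ satisfies $S_sw\le w$. Therefore $S_sw$ decreases in $s$, and it converges uniformly by the same bounds. Since $\|w_{T_j+s}-S_sw\|\le\|w_{T_j}-w\|$ for all $s$, the whole family $w_T$ has the same limit. ∎

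## IV. STABILIZATION OF SECOND-ORDER SYSTEMS

### A. The fast-sampling limit

We call a solution of Problem 2 with $x\ne0$ a *plan*. Along a plan, define
$$p(t)\triangleq\frac{(\Phi_u(T)\Phi_u(t)^{-1})^\top Qx(T)}{|x(T)|_Q^2},\qquad \phi_i(t)\triangleq p(t)^\top A_ix(t).$$
Then $p^\top x\equiv1$. The maximum principle for autonomous problems [19, Ch. 22] gives a constant $H$ such that
$$\min_i\phi_i(t)=H\quad\text{for all }t\in[0,T].$$
Mode $i$ is *active* at time $t$ if $\phi_i(t)=H$. At almost every time, the plan uses only active modes. Evaluating at $t=T$ shows that $|H|\le C$.

**Lemma 3.** Fix $T$ and a closed set $S$ of directions. The following hold for all sufficiently small $h=T/K$.

1. If mode $i$ is not initially active in any plan starting in $S$, then MPC does not apply it on some neighborhood of $S$ that is independent of $h$.
2. If every plan starting in $S$ has $H<\mu$, then $W_K(x[k+1])\le e^{\mu h}W_K(x[k])$ whenever the direction of $x[k]$ lies in $S$.

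*Proof.* Take $h\to0$, unit vectors converging to a direction in $S$, and solutions of Problem 1 at these vectors with first mode $i$. By (F1) and (F2), a subsequence of the solutions converges to a plan starting in $S$.

Replacing the first mode by $j$ changes the logarithm of the cost by $h(\phi_j(0)-\phi_i(0))+o(h)$. This change is nonnegative, so $i$ is initially active.

Deleting the first mode and appending $j$ gives a candidate at the next state. Hence
$$\log W_K(x[k+1])\le\log W_K(x[k])+h\phi_j(T)+o(h),$$
and we can choose $j$ with $\phi_j(T)=H$. A sequence violating either assertion would contradict these conclusions. ∎

### B. Long plans in the plane

For the rest of this section, $n=2$ and $\mathcal C=\mathbb R^2$.

**Assumption 2.**

1. Each $A_i$ has distinct eigenvalues, and $\det(A_j-A_i)\ne0$ for $j\ne i$. If $r$ and $l$ are right and left eigenvectors for a real eigenvalue of $A_i$, then for $j\ne i$ the vector $r$ is not an eigenvector of $A_j$, and $l^\top(A_j-A_i)r\ne0$.
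2. Every $A_i$ has an eigenvalue with real part greater than $\gamma^*$.

The first condition holds outside a proper algebraic set of systems. The second holds whenever the system is stabilizable and no mode is Hurwitz.

Shift the modes so that $\gamma^*=0$. Fix $\mu>0$ so small that no mode has a real eigenvalue in $(0,\mu]$.

Let $\theta\in\mathbb R/\pi\mathbb Z$ be the direction of $x$. In mode $i$, write $\frac d{dt}\log|x|=a_i(\theta)$ and $\dot\theta=\omega_i(\theta)$. The zeros of $\omega_i$ are the eigendirections of $A_i$, and $a_i$ equals the eigenvalue there. Along a plan,
$$\phi_i=a_i(\theta)+\eta\,\omega_i(\theta)$$
for a scalar function $\eta(t)$.

The *growth* of a piece of trajectory is its change in $\log|x|$. We say that the system *rotates* if $\max_i\omega_i>0$ everywhere. The clockwise case is reduced to this one by a reflection. We use two observations.

- **(O1)** An active mode with positive angular velocity minimizes $(a_j-H)/\omega_j$ among the modes with $\omega_j>0$.
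- **(O2)** A direction with $\max_i\omega_i\le0$ cannot be crossed counterclockwise. If the system rotates, every direction can be reached from every other in bounded time. Since $\gamma^*=0$, every loop in $\theta$ then has nonnegative growth, and every piece of trajectory has growth at least $-C$.

A *gate* is an eigendirection $g$ of some $A_i$ with a nonpositive eigenvalue, at which all $\omega_j$, $j\ne i$, have the same sign. The other eigenvalue of $A_i$ is positive, so $g$ is a repelling zero of $\omega_i$.

If the common sign is positive, the *outlet* of $g$ is the arc $(g,g+\rho)$. The other sign is symmetric. We choose $\rho$ so small that the arcs $[g,g+2\rho]$ of different gates are disjoint, and so that on each of them
$$0\le\omega_i<\omega_j,\qquad l^\top x\ne0,\qquad l^\top(A_j-A_i)x\ne0\qquad(j\ne i).$$
Here $l$ is the left eigenvector for the eigenvalue at $g$, and $\omega_i$ vanishes only at $g$. An outlet can thus be entered only through its gate.

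**Lemma 4.** Under Assumption 2, for all large $T$, every plan starting outside the outlets has $H<\mu$.

*Proof.* Suppose that there are such plans with $T\to\infty$ and $H\ge\mu$. Their growth is at most $o(T)$, because $\gamma^*=0$.

*Step 1: the plans make many turns.* The plans stay in
$$E\triangleq\{\theta:\ \text{some }\eta\text{ satisfies }a_i(\theta)+\eta\omega_i(\theta)\ge\mu\text{ for all }i\}.$$
This set contains no gate, so the plans never enter an outlet. For $\theta\in E$, let $\bar\eta(\theta)$ be the feasible $\eta$ of least modulus.

The function $\bar\eta$ is bounded outside the outlets. To see this, suppose that $\theta_k\to g$ and, say, $\bar\eta(\theta_k)\to+\infty$. By minimality, along a subsequence one mode $i$ satisfies $\bar\eta\omega_i=\mu-a_i>0$ at $\theta_k$. Hence $\omega_i(g)=0$ and $a_i(g)\le\mu$. Feasibility gives $\omega_j(g)\ge0$ for all $j$. By Assumption 2 and the choice of $\mu$, the direction $g$ is a gate. Since $\omega_i(\theta_k)>0$, the points $\theta_k$ eventually lie in its outlet.

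Lift $\theta(t)$ to $\mathbb R$. The growth of a plan is at least
$$\mu T-\int_{\theta(0)}^{\theta(T)}\bar\eta\,d\theta\ \ge\ \mu T-C|\theta(T)-\theta(0)|.$$
Passing to a subsequence and reflecting if necessary, we get $\theta(T)-\theta(0)\ge cT$. Thus the system rotates, $E$ is the whole circle, and every real eigenvalue exceeds $\mu$.

*Step 2: one mode is optimal by itself.* Define
$$\kappa_s(\theta)\triangleq\min_{i:\ \omega_i(\theta)>0}\frac{a_i(\theta)-s}{\omega_i(\theta)} .$$
This function is concave and decreasing in $s$. For $s\le\mu$ it is continuous in $\theta$, because a ratio tends to $+\infty$ when its denominator tends to zero. Put
$$\Delta\triangleq2\kappa_{\mu/2}-\kappa_0-\kappa_\mu\ge0 .$$

For a mode $i$ active at $\theta$, let $G(s)\triangleq a_i-s-\kappa_s\omega_i$. We claim that $G(\mu/2)\ge G(\mu)\ge0$.

- If $\omega_i>0$, then $G$ is convex and nonnegative, and it vanishes at $H\ge\mu$ by (O1).
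- If $\omega_i\le0$, then $G$ is decreasing, and $G(\mu)\ge0$ because $-\kappa_\mu\le\bar\eta$.

This proves the claim. The resulting inequality $2G(\mu/2)-G(\mu)\ge0$ reads
$$a_i\ge(\kappa_0+\Delta)\,\omega_i .$$
Integrating along the plans and letting $T\to\infty$ gives $\oint(\kappa_0+\Delta)\,d\theta\le0$. On the other hand, $\oint\kappa_0\,d\theta$ is the growth of a loop, so it is nonnegative by (O2). Hence $\oint\kappa_0\,d\theta=0$ and $\Delta\equiv0$.

It follows that $\kappa_s$ is affine in $s\in[0,\mu]$. Two modes that both attain $\kappa_{\mu/2}(\theta)$ therefore have the same $a_i(\theta)$ and $\omega_i(\theta)$. This would give $A_ix=A_jx$, which Assumption 2 excludes. So the minimizer is unique at each $\theta$, and hence constant on the circle.

This single mode makes a full turn with zero growth. Its eigenvalues are therefore purely imaginary, contrary to the second condition of Assumption 2. ∎

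Inside an outlet, $W_K$ may increase. We next show that if outlets can be visited repeatedly, the controller passes through them slowly.

**Lemma 5.** Under Assumption 2, suppose that the system rotates and has a gate $g$ belonging to mode $i$. Then $V_T(x)\asymp|x|$. Moreover, for each $\delta\in(0,\rho)$ and all large $T$, only mode $i$ is initially active in plans starting in $[g+\delta,g+\rho]$.

*Proof.* By (O2), all real eigenvalues are nonnegative, so the eigenvalue at $g$ is zero. Going to $g$ and staying there has bounded growth. Together with (O2), this gives $V_T(x)\asymp|x|$.

Mode $i$ keeps $l^\top x$ constant. A mode $j\ne i$ changes $\log|l^\top x|$ at the nonzero rate $\tilde a_j\triangleq l^\top A_jx/l^\top x$. Just before $g$ we have $\omega_i<0<\omega_j$, so a mixture of the two modes holds $\theta$ fixed. By (O2), this forces $\tilde a_j>0$. Since $\log|x|-\log|l^\top x|$ depends only on $\theta$,
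$$\frac{a_j}{\omega_j}-\frac{a_i}{\omega_i}=\frac{\tilde a_j}{\omega_j}\ge c\quad\text{on }(g,g+\rho].\tag{7}$$

Suppose that some $j\ne i$ is initially active in a plan starting in $[g+\delta,g+\rho]$. By (O1) and (7),
$$-H\Big(\frac1{\omega_i}-\frac1{\omega_j}\Big)\ge c .$$
Thus $H\le-\epsilon$ for some $\epsilon>0$ that depends on $\delta$ but not on $T$.

At no time can the active modes include both one with $\omega\ge0$ and one with $\omega\le0$. A mixture of them would hold $\theta$ fixed with growth rate $H<0$, contrary to (O2). By continuity, all active modes have $\omega>0$ at all times.

Their speeds are also bounded below. The minimum in (O1) is at most $C$, because the system rotates. If $\omega_j$ is small and positive, then $a_j\ge-\epsilon/2$, so the ratio for mode $j$ is at least $\epsilon/(2\omega_j)$. Hence active modes satisfy $\omega_j\ge v$ for some $v>0$ independent of $T$.

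The plan thus makes at least $vT/\pi-2$ full turns from $g$ to $g$. Choose a closed arc $I$ of positive length in the outlet, on which $\omega_i<v$. The plan never uses mode $i$ on $I$. By (7), using it there would lower the growth of a turn by at least $c|I|$. The modified turn has nonnegative growth, so each actual turn has growth at least $c|I|$. For large $T$, this contradicts $V_T(x)\le C|x|$. ∎

### C. Rate theorem for second-order systems

**Theorem 2.** Let $n=2$, suppose Assumption 2 holds, and let $Q$ be any positive definite matrix. For every $\mu>\gamma^*$ there is $T_0$ with the following property. For each $T\ge T_0$ and all sufficiently small $h=T/K$, every MPC trajectory satisfies
$$|x[k]|\le C_Te^{\mu kh}|x[0]|.$$
In particular, if a stabilizable system has no Hurwitz mode and satisfies the first condition of Assumption 2, then MPC stabilizes it globally and exponentially for such $T$ and $h$.

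*Proof.* We may normalize $\gamma^*$ and decrease $\mu$ as in Section IV-B. By Lemmas 3 and 4, a step that starts outside the outlets multiplies $W_K$ by at most $e^{\mu h}$.

Call a maximal run of steps starting in one outlet a *passage*. During a passage, $|l^\top x|\asymp|x|$ does not increase in the gate's mode. The other modes advance $\theta$ at a speed bounded below, and no mode moves it back, so they are used for a bounded total time.

Thus $|x|$ grows by a factor of at most $C$ during any part of a passage. Accordingly, $W_K$ grows by a factor of at most $C\Omega$, where $\Omega$ is the ratio of its maximum to its minimum on the unit circle. For fixed $T$, this ratio is bounded as $h\to0$.

If no trajectory of (1) can return to an outlet after leaving it, the number of passages is bounded and the theorem follows.

Otherwise a return requires a full turn, so the system rotates, after a reflection if necessary. By Lemma 5 and (F2), $\Omega$ then has a bound independent of $T$, once $h$ is small. By Lemmas 3 and 5, each complete passage lasts at least
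$$\int_{g+2\delta}^{g+\rho}\frac{d\theta}{\omega_i(\theta)},$$
which tends to infinity as $\delta\to0$. Choose $\delta$ so that this exceeds $\mu^{-1}\log(C\Omega)$ at every gate. Then choose $T_0$, and finally $h$.

With these choices, the average growth rate of $W_K$ over each complete passage is at most $\mu$. Up to any given time, only the first and last passages can be incomplete, and they contribute a constant factor. ∎

## V. EXAMPLES

### A. Example 1: Two-mode system

The first example of [4] is
$$A_1=\begin{bmatrix}-3&1\\1&2\end{bmatrix},\qquad A_2=\begin{bmatrix}1&-0.5\\-3&-5\end{bmatrix}.$$
The eigenvalues are $(-1\pm\sqrt{29})/2$ and $-2\pm\sqrt{42}/2$, so both modes are unstable. Their average is Hurwitz, so the system is stabilizable.

The eigenvector slopes of the two modes are irrational and lie in different quadratic fields, and $\det(A_1-A_2)=-34$. The quantity $l^\top(A_j-A_i)r$ is a nonzero multiple of $\operatorname{tr}[(A_j-A_i)(A_i-\lambda I)]$, where $\lambda$ is the other eigenvalue of $A_i$. This trace is irrational, because $\operatorname{tr}(A_j-A_i)=\pm3$.

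Hence Assumption 2 holds, and Theorem 2 applies for every $Q$. The theorem does not certify the particular values of $T$ and $h$ used in [4].

### B. Example 2: Three-mode system that no weight or horizon stabilizes

Consider $A_i=\tilde A_i+\frac12I$, where
$$\tilde A_1=\begin{bmatrix}-1&40\\0&1\end{bmatrix},\quad \tilde A_2=\begin{bmatrix}1&40\\0&-1\end{bmatrix},\quad \tilde A_3=\begin{bmatrix}41&-1\\0&41\end{bmatrix}.\tag{8}$$
All three modes are unstable. In modes 1, 2 and 3, the ratio $z\triangleq x_1/x_2$ obeys
$$\dot z=40-2z,\qquad \dot z=40+2z,\qquad \dot z=-1 .$$

The system is stabilizable on $\mathbb R^2$. If $x_2=0$, mode 1 gives decay. Otherwise, steer $z$ to $-20$, by mode 3 from above or by mode 1 from below. Mode 2 then keeps $z=-20$ and gives decay at rate $1/2$. By (F2), the sampled system is also stabilizable for small $h$.

We study plans for the shifted modes $\tilde A_i$. With $\eta\triangleq p_1x_2$, we have
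$$\phi_1=1+\eta(40-2z),\qquad \phi_2=-1+\eta(40+2z),\qquad \phi_3=41-\eta,\tag{9}$$
$$\dot\eta=2(u_1-u_2)\eta,\qquad \frac d{dt}(\eta z)=\eta\,\big(40(u_1+u_2)-u_3\big).\tag{10}$$
In particular, $\phi_2-\phi_1=4\eta z-2$.

**Lemma 6.** For every positive definite $Q$ and every $T>0$, there is $z_0>1$ such that every initially active mode of every plan from $z_0$ has $\dot z>0$ at $z_0$.

*Proof.* Put $q\triangleq-Q_{12}/Q_{11}$. The terminal condition is
$$\eta(T)=\frac{z(T)-q}{(z(T)-q)^2+\det Q/Q_{11}^2},$$
and therefore
$$\eta(T)\ge1\ \Longrightarrow\ q<z(T)<q+1.\tag{11}$$

Define $\tau(z)\triangleq z$ for $z\le20$, and $\tau(z)\triangleq20+\frac12\log(z/20)$ for $z\ge20$. The interval $(q,q+1)$ misses at least one of $[1,7]$ and $[10,16]$. We can thus choose $d\in[1,2]\cup[10,11]$ such that $[d,d+5]$ misses $(q,q+1)$ and $T+d\ne20$. Define $z_0$ by
$$\tau(z_0)=T+d .$$
Then $z_0>1$ and $z_0\ne20$.

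Suppose that some plan from $z_0$ violates the assertion. Then either mode 3 is initially active, or $z_0>20$ and mode 1 is. We show that mode 3 is active at some time $t_1<T$, at a point $z_1$ with
$$\tau(z_0)\le z_1+t_1\le\tau(z_0)+5.\tag{12}$$

Whenever mode 3 is active, the inequality $\phi_3\le(\phi_1+\phi_2)/2$ gives $\eta\ge1$. The inequality $\phi_3\le\phi_1$ then gives $z<20.5$. So if mode 3 is initially active, (12) holds with $t_1=0$.

In the remaining case, $z_0>20$, $\eta(0)\ge1/(2z_0)$ and $H=1+\eta(0)(40-2z_0)$. As long as mode 3 is inactive, (10) shows that $\eta z$ strictly increases. Hence $\phi_2>\phi_1$ for $t>0$, and the plan uses mode 1 alone. This continues until time $\min(T,t_1)$, where
$$e^{2t_1}\triangleq\frac{41-H}{\eta(0)}=\frac{40}{\eta(0)}+2(z_0-20)\le82z_0 .$$
Put $z_1\triangleq20+(z_0-20)e^{-2t_1}$. Then $20<z_1<20.5$ and $z_0\le z_1e^{2t_1}$. Consequently,
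$$\tau(z_0)\le z_1+t_1\le\tau(z_0)+\tfrac12+\tfrac12\log1640,$$
which gives (12). It also gives $t_1<T$, since $z_1+t_1\le T+16$.

In both cases, $\eta(t_1)=41-H\ge1$, and $\eta\le41-H$ at all times because $\phi_3\ge H$. After $t_1$, as long as $\eta z>1/2$, mode 2 is inactive. Then (10) makes $\eta$ nondecreasing, so $\eta$ is constant and $u_1=0$. The plan therefore uses mode 3 alone, and
$$z(t)=z_1-(t-t_1)\ge d\ge1 .$$
Thus $\eta z\ge1$ persists up to time $T$.

We conclude that $\eta(T)\ge1$ and, by (12), $z(T)\in[d,d+5]$. This contradicts (11). ∎

**Theorem 3.** The system given by (8) is stabilizable on $\mathbb R^2$. Nevertheless, for every positive definite $Q$ and every $T>0$, there are $z_0>1$ and $h_0>0$ with the following property. If $h=T/K\le h_0$, then every MPC trajectory with $x_1[0]/x_2[0]\ge z_0$ satisfies
$$|x[k]|^2\ge2\,x_1[0]\,x_2[0]\,e^{kh}\to\infty .$$

*Proof.* Stabilizability was shown above. Take $z_0$ from Lemma 6. By Lemma 3, there is $\delta>0$ such that, for small $h$, every MPC step from $[z_0,z_0+\delta]$ increases $z$. For small $h$, no step from $z>z_0+\delta$ can end below $z_0$. Since $z$ is monotone within a step, the trajectory remains in $\{z\ge z_0\}$.

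There $z\ge1$, and every mode satisfies
$$\frac d{dt}(x_1x_2)=(\operatorname{tr}A_i)\,x_1x_2+(A_i)_{12}\,x_2^2\ge x_1x_2 .$$
The claim follows from $|x|^2\ge2x_1x_2$. ∎

To converge, a state in this cone must pass through an expensive stretch of mode 3, and the controller postpones it forever. The cone we construct narrows as $T$ grows, but it exists for every $T$. The three modes share the eigenvector $[1,0]^\top$, so the first condition of Assumption 2 fails.

## VI. CONCLUSION

We have shown that exact terminal-cost MPC is asymptotically rate-optimal in two settings: on strictly invariant cones of any dimension, and for generic second-order systems in which switching outperforms each mode. We have also given a stabilizable system on which it fails under fast sampling for every quadratic weight and every horizon. Solving the finite-horizon switching problem exactly therefore does not by itself give a stabilizing feedback.

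It remains open whether the order $T^{-1/2}$ in Theorem 1 can be improved, and whether Theorem 2 extends to generic systems of order three or higher.
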